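# Learning Strongly Chordal Markov Networks by Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A chordal Markov network on $n$ vertices that maximizes a decomposable score can be found in $\mathrm{O}(4^n)$ time (Kangas et al., NIPS 2014). We ask what happens when every subfamily of the cliques must again form a decomposable model, that is, when the graph must be strongly chordal. We show that the cost of dynamic programming then becomes $n^{(1+o(1))n}$. The upper bound comes from a characterization of these networks by operations on rooted forests. The lower bound is unconditional and holds for all recurrences built from maxima and products. With cliques of size at most $w$, single-exponential recurrences exist if and only if $w=\mathrm{O}(\sqrt n)$. The characterization also finds an optimal regular vine, for any score that factorizes over its edges, in $\mathrm{O}(n^{n+1})$ operations, whereas exhaustive search examines $2^{(1/2+o(1))n^2}$ vines. Among such recurrences this is optimal up to a factor of $2^{\mathrm{O}(n)}$.

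## 1 Introduction

Score-based structure learning of chordal Markov networks is NP-hard already at treewidth two [1]. Even so, Kangas, Niinimäki, and Koivisto [2] showed that an optimal network on $n$ vertices can be found in $\mathrm{O}(4^n)$ time, for arbitrary local scores. They treat a network as an acyclic hypergraph and split it recursively at its cliques. Later work extended their recurrences to averaging [3] and developed branch and bound for the same class of models [4].

Acyclicity of hypergraphs is not hereditary. The sets $\{1,2,3\}$, $\{1,2,4\}$, $\{2,3,5\}$, $\{1,3,6\}$ form a decomposable model, but dropping the first set leaves a model that is not decomposable. Hypergraphs without this defect are called *β-acyclic* [5], and the corresponding graphs are the *strongly chordal* graphs [6]. These are also the chordal graphs whose independence pattern can be expressed by a *regular vine*, the structure that underlies pair-copula models [7, 8, 9].

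Here we ask whether dynamic programming survives this restriction of the search space. The restricted space is far smaller: it has $2^{\Theta(n\log^2 n)}$ graphs [10], against $2^{\Theta(n^2)}$ chordal graphs. Yet it turns out to be much harder to search. We prove the following bounds on the number of operations.

| Structure | Our algorithm | Any max–product recurrence |
|---|---|---|
| Strongly chordal network | $\mathrm{O}(2^n n^{n+1})$ | $\ge n!/(\log n)^{\mathrm{O}(n)}$ |
| The same, cliques of size $\le w$ | $\mathrm{O}(4^n\, w!\, 2^{w^2})$ | $\ge (w/\sqrt n)^{n/144}\,2^{-\mathrm{O}(n)}$ |
| Regular vine | $\mathrm{O}(n^{n+1})$ | $\ge (n-2)!/4^{n+1}$ |

In the first and last rows both bounds are $n^{(1+o(1))n}$. The middle row places the limit of single-exponential dynamic programming at clique size $\Theta(\sqrt n)$.

We know of no earlier exact algorithm for these problems with a better guarantee than exhaustive search. There are $n!\,2^{(n-2)(n-3)/2-1}$ vines [11], and they are selected by greedy or randomized methods [12, 13, 14]. For $n=10$, our recurrence replaces about $4.9\cdot10^{14}$ vines by about $2.4\cdot10^{9}$ states.

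Several ingredients have precedents. The connection between β-acyclic hypergraphs and nested sequences of trees goes back to Lehel [15], and was developed for vines in [8, 9]. Our forest operation is the linking step of pairing heaps [16], and we use it to merge root paths as in mergeable trees [17]. The model for our lower bounds is that of Jerrum and Snir [18]; see also Jukna [19]. Within it we apply the thin-set method of Schnorr [20] and of Gashkov and Sergeev [21]. What we add are the forest characterizations, the resulting algorithms, and the three hard families of structures.

Section 2 defines the problems. Section 3 gives the characterizations and algorithms, and Section 4 the lower bounds. Section 5 lists what remains open.

## 2 The problem of learning strongly chordal Markov networks

Let $V=\{1,\dots,n\}$. A *network* is a family $\mathcal C$ of non-empty sets, its *cliques*, that cover $V$, are pairwise incomparable under inclusion, and admit a *junction tree*. This is a tree on $\mathcal C$ in which the intersection of any two cliques is contained in every clique between them. The intersections of adjacent cliques form the multiset $\mathcal S$ of *separators*. Equivalently, the cliques have an ordering with the *running intersection property*: each clique after the first meets the union of its predecessors in a subset of one predecessor, and these subsets are the separators. The *width* of a network is its largest clique size.

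Given positive local scores $p(A)$ for $A\subseteq V$, the score of a network is
$$s(\mathcal C)=\prod_{C\in\mathcal C}p(C)\Big/\prod_{S\in\mathcal S}p(S).$$
We assume $p(\varnothing)=1$, since rescaling all local scores does not change the maximizers.

A *β-cycle* in a family of sets consists of distinct vertices $v_1,\dots,v_k$, with $k\ge3$, and members $A_1,\dots,A_k$ such that $A_i\cap\{v_1,\dots,v_k\}=\{v_i,v_{i+1}\}$, with indices modulo $k$. A family with no β-cycle is *β-acyclic*. A β-acyclic network is called *strong*. The strong networks are the clique families of the strongly chordal graphs [6], and every β-acyclic family has a junction tree [5]. Our problem is to find a strong network of maximum score, possibly subject to a width bound $w\le n$.

We use three known facts.

**(F1)** [22, 23] A family is β-acyclic if and only if there are a linear order $<$ on $V$ and an ordering $A_1,\dots,A_m$ of the family such that, whenever $i<j$, $u<v$, $u,v\in A_i$, and $u\in A_j$, also $v\in A_j$.

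**(F2)** A family is β-acyclic if and only if the vertices can be deleted one at a time so that, just before each deletion, the sets containing that vertex form a chain. (The order in (F1) works. Conversely, a vertex whose sets form a chain lies on no β-cycle.)

**(F3)** A network that is not strong has a β-cycle whose vertices lie in a single clique. (By Farber's theorem [6] its graph has an induced sun. The inner vertices of the sun form such a cycle.)

We define vines in their standard array form [12, 24].

**Definition 1 (Regular vine).** Take a linear order $<$ on $V$. For each $x\in V$ take a chain of sets that grows from $\{x\}$ to $\{y:y\ge x\}$ one element at a time, and call the sets in these chains *members*. Suppose that $A\setminus\{\min A\}$ is a member for every member $A$ with $|A|\ge2$. Give each step from $A$ to $A\cup\{v\}$ in the chain of $x$ the *label* $(x,v\mid A\setminus\{x\})$, in which the pair $x,v$ is unordered. The set of all these labels is a *regular vine*.

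The labels are the edges in the usual description of a vine as a sequence of trees. Those of the form $(u,v\mid\varnothing)$ make up a spanning tree of $V$, the *first tree*. A Hamiltonian path is the first tree of exactly one vine, a *D-vine*, whose members are the subpaths.

The score of a vine is the product of given positive local scores $p(u,v\mid D)$ over its labels. One example is the criterion for Gaussian vines truncated at level $k$ [13]. There $p(u,v\mid D)=(1-\rho_{uv;D}^2)^{-1}$ for $|D|<k$, where $\rho$ denotes partial correlation, and the other local scores are $1$.

## 3 Forest characterization and dynamic programming

In [2], the subtrees below a clique can be optimized independently once their vertex sets are fixed. This fails for strong networks, because a β-cycle may take its sets from several subtrees. We instead generate the cliques in the order of (F1), and record in a forest the constraints that earlier cliques impose on later ones.

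### 3.1 Linking and pruning

In a rooted forest, let ${\uparrow}x$ be the *root path* of $x$, consisting of $x$ and its ancestors. Two distinct vertices are *siblings* if they have the same parent or are both roots. The subtree of a vertex includes the vertex itself.

**Definition 2 (Link).** For siblings $u$ and $v$, the operation $\mathrm{link}(u,v)$ makes $v$ the parent of $u$. For every $x$ in the subtree of $u$ it *produces* the label $(x,v\mid{\uparrow}x\setminus\{x\})$, where ${\uparrow}x$ is taken before the operation. A *linking sequence* is a sequence of links that turns the edgeless forest on $V$ into a single root path.

For instance, $\mathrm{link}(1,2)$ produces $(1,2\mid\varnothing)$, and a subsequent $\mathrm{link}(2,3)$ produces $(2,3\mid\varnothing)$ and $(1,3\mid\{2\})$.

**Definition 3 (Run).** A *state* is a rooted forest on a subset of $V$ in which some vertices are marked. There are two kinds of moves.

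- *Link.* Perform $\mathrm{link}(u,v)$ and unmark the subtree of $u$.
- *Prune.* Choose an unmarked leaf $x$ and let $C={\uparrow}x$. Choose $S=\varnothing$, or $S={\uparrow}y$ for a proper ancestor $y$ of $x$, such that $C\setminus S$ is closed under taking children. Delete $C\setminus S$, mark $y$ if $S\neq\varnothing$, and output $(C,S)$.

A *run* is a sequence of moves from the unmarked edgeless forest on $V$ to the empty forest.

These two processes generate exactly our two search spaces.

**Theorem 1.** *A set of labels is a regular vine if and only if some linking sequence produces it.*

**Theorem 2.** *If a run outputs $(C_1,S_1),\dots,(C_m,S_m)$, then $\{C_1,\dots,C_m\}$ is a strong network with separators $S_1,\dots,S_{m-1}$, and $S_m=\varnothing$. Every strong network arises in this way.*

Both proofs rest on the following observation.

**Observation 3.** *The operation $\mathrm{link}(u,v)$ adds $v$ to ${\uparrow}x$ for each $x$ in the subtree of $u$ and changes no other root path. Pruning changes the root path of no surviving vertex.*

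*Proof of Theorem 1.* Given a linking sequence, order $V$ along the final path, with the leaf least. By Observation 3, the successive values of ${\uparrow}x$ grow from $\{x\}$ to $\{y:y\ge x\}$ one element at a time. At any moment ${\uparrow}x\setminus\{x\}$ is empty or is the root path of the parent of $x$. Hence the produced labels form a vine.

Conversely, take a vine with its order and chains. Say that $A$ *precedes* $B$ if the greatest element of their symmetric difference lies in $B$. This is a linear order on sets that extends inclusion. We perform links while maintaining two invariants. The first is:

(i) for every $x$, the set ${\uparrow}x$ belongs to the chain of $x$.

Call a member $A$ with least element $x$ *pending* if $A\supsetneq{\uparrow}x$, and *past* if $A\subsetneq{\uparrow}x$. The second invariant is:

(ii) if $A$ is pending, then $A\setminus\{\min A\}$ is not past.

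Both hold initially. If no member is pending, the forest is a path and every chain has been traversed, so the links have produced exactly the labels of the vine.

Otherwise, let $A$ be the first pending member and let $u=\min A$. Then $A={\uparrow}u\cup\{v\}$ for some $v>u$. The member $A\setminus\{u\}$ precedes $A$, so it is not pending, and by (ii) it is not past. It therefore equals ${\uparrow}y$, where $y$ is its least element. If $y$ were an ancestor of $u$, we would have $v\in{\uparrow}y\subseteq{\uparrow}u$, which is false. Hence $y=v$, and $u$ and $v$ are siblings.

We show that $\mathrm{link}(u,v)$ preserves (i), that is, that ${\uparrow}x\cup\{v\}$ is in the chain of $x$ for every $x$ in the subtree of $u$. This holds for $u$. Suppose it holds for the parent $y$ of $x$. Since $v>x$ and $v\notin{\uparrow}x$, the chain of $x$ has a next member $B={\uparrow}x\cup\{z\}$, which is pending. If $z<y$, then all elements of $B\setminus A$ are less than $u$, while $v\in A\setminus B$. Then $B$ would precede $A$, contrary to the choice of $A$. So $z>y$, and $B\setminus\{x\}={\uparrow}y\cup\{z\}$ is the next member in the chain of $y$. This gives $z=v$.

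The members that become past are the old sets ${\uparrow}x$ for $x$ in the subtree of $u$. A member $\{z\}\cup{\uparrow}x$ with $z<x$ precedes $A$ by the same comparison, so it is not pending. No new member becomes pending, and thus (ii) is preserved. Finally, the process ends, because $A$ is no longer pending. $\square$

*Proof of Theorem 2.* Consider a run. Every vertex is deleted, so the sets $C_i$ cover $V$, and $S_m=\varnothing$. The non-empty set $C_i\setminus S_i$ meets no later $C_j$. If $S_i={\uparrow}y$, then by Observation 3 the later pruning that deletes $y$ outputs a set $C_j\supseteq S_i$. Hence $S_i=C_i\cap(C_{i+1}\cup\dots\cup C_m)$, the ordering $C_m,\dots,C_1$ has the running intersection property, and no $C_i$ is contained in a later set.

Suppose that $C_j\subseteq C_i$ with $i<j$, and take the largest such $i$ for this $j$. Then $C_j\subseteq S_i$. Let $y$ be the vertex marked by the $i$th pruning. It is still present just before the $j$th pruning, since otherwise $S_i\subseteq C_{i'}$ for some $i<i'<j$. The leaf chosen in the $j$th pruning lies in $S_i$, so it is $y$ or an ancestor of $y$. Being a leaf, it is $y$. Thus ${\uparrow}y=C_j\subseteq S_i$ has not grown since the $i$th pruning, and $y$ is still marked, a contradiction. So the sets form a network.

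Order the vertices by their time of deletion, going from the leaf upward within each pruning. An ancestor is then always greater than its descendants. If $u<v$ lie in $C_i$, then $v$ is an ancestor of $u$ at the $i$th pruning and remains one while $u$ exists. Every later clique that contains $u$ therefore contains $v$, and the network is strong by (F1).

For the converse, order a strong network $C_1,\dots,C_m$ and its vertices as in (F1), and put $U_i=C_i\cup\dots\cup C_m$. We output $C_i$ in round $i$. At the start of that round the forest will be on $U_i$, and every $C_j$ with $j\ge i$ will be closed under taking parents. This is true for $i=1$.

While $C_i$ contains siblings $u<v$, perform $\mathrm{link}(u,v)$. By (F1), any $C_j$ with $j\ge i$ that contains $u$ also contains its new parent $v$, so closure is preserved. The loop ends because root paths grow. Now $C_i$ is closed under parents and contains no two siblings, so $C_i={\uparrow}x$ for some $x$.

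Let $S=C_i\cap U_{i+1}$. We have $x\notin U_{i+1}$, since $x\in C_j$ would give $C_i\subseteq C_j$. As $U_{i+1}$ is closed under parents, $S$ is empty or is the root path of a proper ancestor of $x$. For the same reason $C_i\setminus S=U_i\setminus U_{i+1}$ is closed under children, and in particular $x$ is a leaf. It is unmarked, because the root path of a marked vertex lies in an earlier clique. So we may prune with output $(C_i,S)$, which sets up round $i+1$. $\square$

### 3.2 The main recurrences

For a rooted forest $F$ on $V$, let $F_{uv}$ be the result of $\mathrm{link}(u,v)$. Put $\phi(F)=1$ if $F$ has no siblings, and otherwise
$$\phi(F)=\max_{u,v\ \text{siblings}}\ \phi(F_{uv})\prod_{x\ \text{in the subtree of }u}p(x,v\mid{\uparrow}x\setminus\{x\}).\tag{1}$$
By Theorem 1, the value at the edgeless forest is the optimal vine score.

For networks, put $\psi(F)=1$ for the empty state, and otherwise
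$$\psi(F)=\max\Big\{\max_{\text{links }F\to F'}\psi(F'),\ \max_{\text{prunings }F\to F'}\frac{p(C)}{p(S)}\,\psi(F')\Big\},\tag{2}$$
where $(C,S)$ is the output of the pruning. States from which no run can be completed are omitted; these do not depend on the scores. The recurrence is well founded, since each move deletes a vertex or lengthens a root path. By Theorem 2, the value at the initial state is the optimal score of a strong network.

### 3.3 Small cliques

A width bound does not make the number of forests single-exponential. For small widths we return to the recurrences of [2] and make each clique remember how the other cliques meet it.

**Definition 4 (Pattern).** A *pattern on $C$* is a β-acyclic family $\mathcal P$ of subsets of $C$ that contains $\varnothing$ and $C$ and is closed under intersection. For $S\in\mathcal P$, let $\mathcal P[S]=\{A\in\mathcal P:A\subseteq S\}$, which is a pattern on $S$.

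**Lemma 4.** *Fix a junction tree of a network. The network is strong if and only if each clique $C$ can be given a pattern $\mathcal P_C$ so that, for all adjacent cliques $C,C'$, the set $S=C\cap C'$ lies in both patterns and $\mathcal P_C[S]=\mathcal P_{C'}[S]$.*

*Proof.* Suppose the network is strong, and let $\mathcal I$ consist of $\varnothing$ and all intersections of one or more cliques. The deletion order of (F2) also works for $\mathcal I$, because an intersection of sets from a chain belongs to the chain. So we can take $\mathcal P_C=\{A\in\mathcal I:A\subseteq C\}$.

Conversely, suppose patterns are given, and let $D=C_0,C_1,\dots,C_l=C$ be a path in the tree. The junction property gives $D\cap C_{i+1}=(D\cap C_i)\cap(C_i\cap C_{i+1})$. By induction on $i$, we get $D\cap C_i\in\mathcal P_{C_i}$. Thus the intersection of $C$ with any clique lies in the β-acyclic family $\mathcal P_C$. No β-cycle has all its vertices in $C$, and the network is strong by (F3). $\square$

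**Lemma 5.** *There are at most $k!\,2^{k^2}$ patterns on a set of size $k$.*

*Proof.* Let $k\ge2$. Order the non-empty sets of a pattern as in (F1). Apply to them the linking loop from the proof of Theorem 2, without pruning, and then link arbitrarily until one path remains. Each set is a root path at some moment, so it is a member of the resulting vine. There are $k!\,2^{(k-2)(k-3)/2-1}$ vines [11], each with $k(k+1)/2$ members. Counting subfamilies gives the bound. $\square$

Let $\mathcal P$ denote a pattern on $C$ and $\mathcal Q$ a pattern on $S$. Put $g(\mathcal P,\varnothing)=1$ and
$$
\begin{aligned}
f(\mathcal Q,R)&=\max_{\substack{S\subsetneq C\subseteq S\cup R,\ |C|\le w\\ \mathcal P:\ S\in\mathcal P,\ \mathcal P[S]=\mathcal Q}}p(C)\,g(\mathcal P,R\setminus C),\\
g(\mathcal P,U)&=\max_{\varnothing\ne R\subseteq U}h(\mathcal P,R)\,g(\mathcal P,U\setminus R),\\
h(\mathcal P,R)&=\max_{S\in\mathcal P\setminus\{C\}}f(\mathcal P[S],R)/p(S).
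\end{aligned}\tag{3}
$$
Without the patterns these are the recurrences of [2, Section 3.3], whose choices range over the rooted junction trees of width at most $w$. The additional choices assign a pattern to each clique and enforce exactly the condition of Lemma 4 on each edge. Hence $f(\{\varnothing\},V)$ is the optimal score of a strong network of width at most $w$.

### 3.4 Time requirements

As in [2], we count comparisons and arithmetic operations on real numbers. An optimal structure is recovered by tracing the maximizing choices.

**Theorem 6.** *An optimal regular vine can be found with $\mathrm{O}(n^{n+1})$ operations, an optimal strong network with $\mathrm{O}(2^nn^{n+1})$ operations, and an optimal strong network of width at most $w$ with $\mathrm{O}(4^n\,w!\,2^{w^2})$ operations.*

*Proof.* There are $(n+1)^{n-1}=\mathrm{O}(n^{n-1})$ rooted forests on $V$. In (1), a pair $(x,v)$ occurs for at most one $u$, namely the sibling of $v$ in ${\uparrow}x$. So each forest costs $\mathrm{O}(n^2)$ operations.

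In (2), each state has $\mathrm{O}(n^2)$ moves. Since $\binom nk\le n^{n-k}/(n-k)!$, the number of non-empty states is
$$\sum_{k=1}^n\binom nk(k+1)^{k-1}2^k\le \mathrm e\,2^n(n+1)^{n-1}.$$

The recurrences of [2] have $\mathrm{O}(4^n)$ terms in total [2, Theorem 7]. Each gives at most one term of (3) for each pattern on its clique $C$, and Lemma 5 applies. $\square$

## 4 Lower bounds

A *max–product circuit* has input gates holding monomials in the local scores, with integer exponents of either sign. Every other gate takes the maximum or the product of two earlier gates. Its *size* is the number of gates. It *solves* one of our problems if it outputs the optimal score for all positive local scores. The algorithm of [2] and our three algorithms are such circuits.

**Theorem 7.** *A max–product circuit that solves the problem for regular vines has size at least $(n-2)!/4^{n+1}$.*

**Theorem 8.** *A max–product circuit that solves the problem for strong networks has size at least $n!/(\log n)^{\mathrm{O}(n)}$.*

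**Theorem 9.** *A max–product circuit that solves the problem for strong networks of width at most $w\le n$ has size at least $(w/\sqrt n)^{n/144}\,2^{-\mathrm{O}(n)}$.*

Together with Theorem 6, they answer our question.

**Corollary 10.** *For strong networks and for regular vines, the least circuit size is $n^{(1+o(1))n}$. For strong networks of width at most $w=w(n)$, it is $2^{\mathrm{O}(n)}$ if and only if $w=\mathrm{O}(\sqrt n)$.*

### 4.1 Circuits and thin sets

Each gate generates a finite set of exponent vectors. An input gives a singleton, a maximum gives a union, and a product gives a sumset. For finite non-empty $T\subseteq\mathbb Z^d$, let $\kappa(T)$ be the least number of gates that generate $T$ in this way.

Suppose a circuit computes the maximum of the monomials with exponent vectors in $T\subseteq\{0,1\}^d$. Taking logarithms shows that the set it generates has the same convex hull as $T$. The integer points of this hull are the points of $T$, and all of them are extreme. So the circuit generates $T$ and has size at least $\kappa(T)$.

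For vines, $T$ is the set of incidence vectors of the label sets. For networks, call a non-empty set *complete* if it lies in a clique, and substitute $p(A)=\prod_{\varnothing\ne B\subseteq A}\theta_B$, as in [1, 25]. The cliques containing a complete set $B$ form a subtree of the junction tree, so they outnumber the separators containing $B$ by one. The score thus becomes the product of $\theta_B$ over the complete sets. Let $T_{n,w}$ be the set of incidence vectors of the complete sets of strong networks of width at most $w$. It suffices to bound $\kappa(T_{n,w})$.

**Lemma 11.** *Projecting $T$ onto a subset of the coordinates does not increase $\kappa$. If $T'$ is a non-empty intersection of $T$ with a fibre of a homomorphism from $\mathbb Z^d$ to a finite abelian group $\Gamma$, then $\kappa(T')\le2|\Gamma|^2\kappa(T)$.*

*Proof.* For the first claim, project the inputs. For the second, generate separately each non-empty fibre of each gate's set. A union gate then needs at most $|\Gamma|$ unions. A sumset gate needs at most $|\Gamma|^2$ sumsets and as many unions. $\square$

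For $L\ge1$, call $T$ *$L$-thin* if $X+Y\subseteq T$ implies $\min\{|X|,|Y|\}\le L$. The next lemma is a version of the bound of Gashkov and Sergeev [21]. We include its short proof.

**Lemma 12.** *If $T$ is $L$-thin, then $\kappa(T)\ge|T|/(2L^3)$.*

*Proof.* We may assume $|T|>L$. Let $X_g$ be the set generated at gate $g$, and let $Y_g=\{\eta:X_g+\eta\subseteq T\}$. Call $g$ *large* if $|X_g|>L$, in which case $|Y_g|\le L$. The output is large and the inputs are not.

Each $a\in T$ lies in $X_g+Y_g$ for the output gate $g$. If $a\in X_g+Y_g$ and $g$ is a sumset gate, the same holds for both predecessors of $g$. If $g$ is a union gate, then $a\in X_h+Y_g\subseteq X_h+Y_h$ for some predecessor $h$. Move to such a predecessor for as long as one is large. We stop at a large gate $g$ with $a\in X_h+X_{h'}+Y_g$ or $a\in X_h+Y_g$, where the predecessors shown are not large. Each gate therefore accounts for at most $\max\{L^3,2L^2\}$ points of $T$. $\square$

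*Proof of Theorem 7.* Keep the vines whose first tree has odd degree exactly at the vertices $1$ and $n$. By Lemma 11 with $\Gamma=\mathbb Z_2^n$, this increases $\kappa$ by a factor of at most $2\cdot4^n$. Such a tree has at most two leaves, so what remains are the $(n-2)!$ D-vines on paths from $1$ to $n$. By Lemma 12 it is enough to show that they form a 1-thin set.

Let $z_u\in\{1,\dots,n\}$ be the position of $u$ on the path. Let $N(B)$ be the number of subpaths containing a set $B$, which is an affine function of the vine's incidence vector. If $z_u\le z_v$, then
$$N(\{u,v,n\})=z_u,\qquad N(\{u,v\})=z_u(n+1-z_v).$$
So both $z$ and $zz^{\top}$ are affine functions of the incidence vector.

Suppose the set contains a sumset $X+Y$ with $|X|=|Y|=2$. The corresponding position vectors are $z$, $z+\alpha$, $z+\beta$, and $z+\alpha+\beta$, with $\alpha,\beta\ne0$. Since $zz^\top$ is also affine, $\alpha\beta^\top+\beta\alpha^\top=0$. Multiplying by $\alpha^\top$ on the left and $\beta$ on the right gives $\|\alpha\|^2\|\beta\|^2+(\alpha^\top\beta)^2=0$, a contradiction. $\square$

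### 4.2 Selecting cliques

Both remaining proofs offer a list of options for each clique and let β-acyclicity coordinate the choices.

Let $\Omega$ be a family of pairwise incomparable subsets of $V$, of sizes between $2$ and $w$, partitioned into $k$ *slots*. A *selection* takes one set from each slot, and it is *valid* if it is β-acyclic. Let $T_\Omega\subseteq\{0,1\}^\Omega$ be the set of valid selections, assumed non-empty.

**Lemma 13.** $\kappa(T_\Omega)\le2^{\mathrm{O}(n+k)}\kappa(T_{n,w})$.

*Proof.* Keep the networks in which:

- each slot contains an odd number of complete sets;
- $\Omega$ contains exactly $k$ complete sets;
- the number of complete sets that properly contain a set of $\Omega$ is zero.

The last two counts are below $2^n$, so Lemma 11 applies with $\Gamma=\mathbb Z_2^k\times\mathbb Z_{2^n}^2$. A kept network has exactly one complete set in each slot. These sets are cliques, so they form a valid selection. Conversely, a valid selection together with the singletons of the uncovered vertices is a strong network. It is kept, because the sets of $\Omega$ are incomparable. Projecting onto $\Omega$ thus gives $T_\Omega$. $\square$

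**Observation 14.** *Let $X+Y\subseteq T_\Omega$, $\xi_0\in X$, and $\eta_0\in Y$. Then each slot is constant on $X+\eta_0$ or constant on $\xi_0+Y$.*

Indeed, let $\xi_0+\eta_0$ select $A$ from the slot. If neither $\xi+\eta_0$ nor $\xi_0+\eta$ selected $A$, the $A$-coordinate of $\xi+\eta$ would be $-1$.

### 4.3 Unbounded width

We force the cliques to describe intervals of one hidden ordered partition, with the endpoints of the intervals forming an expander.

*Proof of Theorem 8.* Let $n$ be large, and put
$$\lambda=\lceil\log_2n\rceil,\qquad r=\lambda^3,\qquad t=\lfloor n/(r+19\lambda^2)\rfloor,\qquad\delta=t/\lambda.$$

There is a graph $H$ on $\{0,\dots,t\}$ with at most $13\lambda^2t$ edges that contains the path $0,1,\dots,t$ and has an edge between any two disjoint sets of at least $\delta$ nodes each. To see this, add $12\lambda^2t$ independent random pairs to the path, discarding loops and repeats. Each pair joins two given sets with probability at least $1/(4\lambda^2)$, so all of them fail with probability at most $\mathrm e^{-3t}$. There are at most $3^{t+1}<\mathrm e^{3t}$ pairs of sets.

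*The slots.* Take a set $K$ of $rt$ vertices, vertices $a_i,b_i,c_i$ for $0\le i\le t$, and a vertex $u_{ij}$ for each edge $ij$ of $H$ with $i<j$. These are at most $n$ vertices. For each $i$ there is a slot with the single set $\{a_i,b_i,c_i\}$. For each edge $ij$ there is a slot with the sets
$$\{u_{ij}\}\cup\{b_i,a_{i+1},b_{i+1},\dots,b_{j-1},a_j\}\cup A_{ij},\qquad A_{ij}\subseteq K,\quad|A_{ij}|=r(j-i).$$
Each slot has a private vertex and sets of equal size, so all the sets are incomparable. There are at most $n$ slots.

*The valid selections.* We claim that a selection is valid exactly when there is an ordered partition $(B_1,\dots,B_t)$ of $K$ into $r$-sets with $A_{ij}=B_{i+1}\cup\dots\cup B_j$ for all edges $ij$.

Given such a partition, delete the private vertices. All selected sets become intervals of the order $a_0,b_0,B_1,a_1,b_1,\dots,B_t,a_t,b_t$. Deleting vertices from left to right then satisfies (F2).

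Conversely, take a valid selection and any increasing path from $0$ to $t$ in $H$. Suppose that some $x\in K$ lies in the sets $A_{ij}$ of two edges of the path. Choose two such edges as close together as possible, and let $i_1<\dots<i_l$ be the path nodes from the end of the first edge to the start of the second. Then
$$x,\ a_{i_1},\ b_{i_1},\ \dots,\ a_{i_l},\ b_{i_l}$$
is a β-cycle. Its sets are those selected for the two edges and the edges between them, interleaved with the sets $\{a_i,b_i,c_i\}$. This is impossible, so the sets $A_{ij}$ along the path are disjoint. By their sizes, they partition $K$.

Applying this to the path $0,1,\dots,t$ gives a partition into the blocks $B_i=A_{i-1,i}$. Applying it to the same path with one shortcut $ij$ gives $A_{ij}=B_{i+1}\cup\dots\cup B_j$. This proves the claim. Since $rt=n-\mathrm{O}(n/\lambda)$,
$$|T_\Omega|=(rt)!/(r!)^t\ge n!\,\lambda^{-3n}\,2^{-\mathrm{O}(n)}.$$

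*Thinness.* Let $X+Y\subseteq T_\Omega$, and fix $\xi_0\in X$ and $\eta_0\in Y$. Colour an edge of $H$ red if its slot is constant on $X+\eta_0$, and blue otherwise. By Observation 14, the blue slots are constant on $\xi_0+Y$.

We show that one colour has a component that misses at most $2\delta$ nodes. Suppose not. Then for each colour there is a cut that no edge of that colour crosses, with at least $2\delta$ nodes on each side. Indeed, take a component with at least $2\delta$ nodes if there is one, and otherwise a union of components with between $2\delta$ and $4\delta$ nodes. The two cuts divide the nodes into four parts. Some two diagonally opposite parts both have at least $\delta$ nodes, since otherwise two parts smaller than $\delta$ would make up one side of a cut. An edge between these two parts crosses both cuts, so it can have neither colour, a contradiction.

Say the component is red; the blue case is symmetric. If it contains $i-1$ and $i$, then the indicator of $B_i$ is a signed sum of the indicators of the sets $A_{jk}$ along a red path. So $B_i$ is constant on $X+\eta_0$. At most $4\delta$ blocks remain, and together they cover a fixed set of at most $4n/\lambda$ vertices. Hence $|X|\le n^{4n/\lambda}\le16^n$.

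So $T_\Omega$ is $16^n$-thin, and Lemmas 12 and 13 give the theorem. $\square$

### 4.4 The threshold at $\sqrt n$

A clique with about $rq$ vertices can hold an $r\times r$ array over $q$ symbols in the way other cliques intersect it. We let one family of cliques read this array by rows and another by columns.

*Proof of Theorem 9.* The bound is trivial for $w<6\sqrt n$. Otherwise let $q=\lfloor w/(3\sqrt n)\rfloor$, and let $r$ be the largest multiple of $q$ not exceeding $\sqrt n/3$. Then $2\le q\le r$ and $r\ge\sqrt n/6$.

Split each cyclic diagonal of an $r\times r$ array into *groups* of $q$ cells, and write $G(c)$ for the group of cell $c$. A *line* is a row or a column, and its *side* $\sigma$ says which. A line meets each group at most once.

*The slots.* Let $W=\{x_{j,a}:j\le r,\ a\le q\}$ and $Z=W\cup\{y_1,\dots,y_r\}$. Add a vertex $o$. For each side $\sigma$, add vertices $u^\sigma_c,v^\sigma_c$ for each cell $c$, and *tokens* $\tau^\sigma_{G,a}$ for each group $G$ and each $a\le q$. This uses $r(q+1)+1+6r^2\le8r^2\le n$ vertices. For a cell $c=(i,j)$, put
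$$A(c,a)=\{y_i,x_{j,a}\}\cup\{x_{j',b}:j'<j,\ b\le q\}.$$
There are three kinds of slots:

- one slot with the single set $W\cup\{o\}$;
- for each cell $c$ and side $\sigma$, a slot of *cell sets* $A(c,a)\cup\{u_c^\sigma,v_c^\sigma,\tau^\sigma_{G(c),a}\}$, one for each $a\le q$;
- for each line $\ell$ of side $\sigma$, a slot of *line sets* $Z\cup\bigcup_{c\in\ell}\{v^\sigma_c,\tau^\sigma_{G(c),a_c}\}$, one for each choice of the values $a_c\le q$.

There are at most $n$ slots, and all sets have size at most $r(q+3)\le w$. Sets in one slot have equal size. Slots of the first two kinds have a private vertex, and the vertices $v^\sigma_c$ of a line occur together in no other slot. So the sets are incomparable.

Let $T'$ consist of the valid selections in which every token lies in an odd number of selected line sets. The selected line sets contain $2r^2$ tokens counted with multiplicity, so each token then lies in exactly one. By Lemmas 11 and 13, $\kappa(T')\le2^{\mathrm{O}(n)}\kappa(T_{n,w})$.

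*The selections in $T'$.* We claim that $T'$ corresponds to the arrays $z$ that map each group bijectively onto $\{1,\dots,q\}$. Here the value $z(c)$ is used in both cell slots of $c$ and in both lines through $c$.

Take a selection in $T'$ and a cell $c=(i,j)$. If its two cell sets used values $a\ne a'$, they and $W\cup\{o\}$ would form a β-cycle on $y_i,x_{j,a},x_{j,a'}$. So they use a common value $z(c)$.

Let $\ell$ be the line of side $\sigma$ through $c$, and let $\tau=\tau^\sigma_{G(c),z(c)}$. Suppose that $\tau$ is not in the set selected for $\ell$. Then it is in the set of another line. These two line sets and the cell set form a β-cycle on $v^\sigma_c,\tau,y_{i'}$ for any $i'\ne i$. Hence $\tau$ does lie in the set of $\ell$, which means $a_c=z(c)$. As each token is used once, $z$ is bijective on each group.

Conversely, given such an array, each token lies in exactly one selected line set. We verify (F2) by deleting the vertices in four stages.

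1. Delete $o$ and all $u^\sigma_c$. Each lies in one set.
2. Delete all $v^\sigma_c$ and all tokens. Each lies in just two sets: a cell set, and a line set that now contains that cell set.
3. Delete each $y_i$. The sets containing it are what remains of $Z$ and of the sets $A(c,z(c))$ along row $i$, and these form a chain.
4. Delete the vertices $x_{j,a}$ in order of decreasing $j$. A set containing $x_{j,a}$ is either $\{x_{j,a}\}\cup\{x_{j',b}:j'<j,\ b\le q\}$ or all that remains of $W$.

This proves the claim, and so $|T'|=(q!)^{r^2/q}\ge(q/\mathrm e)^{r^2}$.

*Thinness.* Let $X+Y\subseteq T'$, and fix $\xi_0\in X$ and $\eta_0\in Y$. Let $\alpha$ and $\beta$ be the fractions of rows and of columns whose slots are not constant on $X+\eta_0$. A cell can vary only if both its row and its column vary, so $|X|\le q^{\alpha\beta r^2}$. By Observation 14, likewise $|Y|\le q^{(1-\alpha)(1-\beta)r^2}$. Since $\alpha(1-\alpha)\beta(1-\beta)\le1/16$, one of the two exponents is at most $r^2/4$.

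Thus $T'$ is $q^{r^2/4}$-thin, and Lemma 12 gives $\kappa(T')\ge q^{r^2/4}\,\mathrm e^{-r^2}/2$. The theorem follows from $q\ge w/(6\sqrt n)$ and $n/36\le r^2\le n/9$. $\square$

## 5 Concluding remarks

Requiring acyclicity to be hereditary raises the cost of dynamic programming from $\mathrm{O}(4^n)$ to $n^{(1+o(1))n}$, and the cost ceases to be single-exponential once cliques may be much larger than $\sqrt n$. Rooted forests give an essentially optimal state space, both for strongly chordal networks and for regular vines.

The lower bounds concern max–product circuits that work for all local scores. They do not cover algorithms that use subtraction or branch on the input values. The vine algorithm needs a score that factorizes over labels, which excludes sequentially fitted likelihoods whose terms depend on the lower trees. We have not implemented the algorithms.

For widths $w\ge n^{1/2+\varepsilon}$, with $\varepsilon>0$ fixed, our results give circuit size $n^{\Theta(n)}$. Just above the threshold a gap remains, and we do not know whether size $(2+w/\sqrt n)^{\mathrm{O}(n)}$ always suffices.
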